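\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\Cl}{\operatorname{cl}}
\newcommand{\fail}{\operatorname{fail}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathsf D}
\newcommand{\Heat}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Bounded Independence in Hypergraph Horn Functions:\\
Fooling Forward Chaining up to a Shift of the Odds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
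\maketitle

\begin{abstract}
Zhu showed that hypergraph Horn functions of rank three represent all Horn model posets, and deduced that minimal stopping sets cannot be listed in output-polynomial time unless $\mathsf P=\mathsf{NP}$. We show that the probability of containing a stopping set is nevertheless governed by marginals of low order, up to a small shift of the density. Let $\Gamma$ be a definite Horn CNF of length $L$, and let $Y$ be a $k$-wise independent set of variables with arbitrary marginals, where $k\ge K\gamma^{-4}\log^{11}(L/\eps\gamma)$ for an absolute constant $K$. Our main result is that the probability that forward chaining from $Y$ derives a given target lies, up to $\eps$, between the corresponding probabilities for two fully independent sets. These are obtained by multiplying the odds of every variable by $e^{-\gamma}$ and by $e^{\gamma}$. Thus polylogarithmic independence fools polynomial-size monotone circuits of any depth, up to an arbitrarily small constant shift of the odds. Neither the shift nor the size bound can be dropped. As consequences, peeling on any polynomial-size Tanner graph keeps its erasure threshold under polylogarithmically independent erasures, and the threshold of a given hypergraph has a deterministic quasipolynomial-time approximation scheme. Moreover, for fixed $R<1/2$, every binary matroid with $n$ elements, rank at most $Rn$, and girth $\ell$ requires Horn representations of length $2^{\Omega(\ell^{1/11})}$, even with auxiliary variables.
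\end{abstract}

\section{Introduction}\label{sec:intro}

A hypergraph $\cH$ on a finite set $U$ defines the Horn CNF
\[
  \Phi_{\cH}=\bigwedge_{A\in\cH}\ \bigwedge_{v\in A}
  \bigl((A\setminus\{v\})\to v\bigr).
\]
The functions obtained in this way are the hypergraph Horn functions of B\'erczi, Boros, and Makino~\cite{BBM}. Forward chaining in $\Phi_{\cH}$ is the peeling decoder of coding theory. It fails to recover an erased set exactly when that set contains a nonempty stopping set, that is, a nonempty set which no hyperedge meets in exactly one element~\cite{Di,RU}.

Zhu~\cite{Zhu} proved that, with auxiliary elements, hypergraphs of rank three represent the model poset of every Horn CNF at linear cost. One consequence is that minimal stopping sets have no output-polynomial enumeration unless $\mathsf P=\mathsf{NP}$. Another is that peeling on such hypergraphs can simulate any monotone circuit.

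A principal reason for listing stopping sets is to estimate the probability that a random erasure pattern contains one. In this paper, we ask what this probability depends on. Stopping sets may have linear size, and peeling may take linearly many rounds. In view of Zhu's theorem, one might therefore expect the answer to involve correlations among polynomially many erasures. We show that such correlations have no more effect than a small change in the erasure rate.

To state the result, let $\Gamma$ be a definite Horn CNF of length $L$, let $Q$ be a set of target variables, and let $Y$ be a $k$-wise independent random set of variables. Let $Y^-$ and $Y^+$ be the fully independent sets in which the odds of each variable are $e^{-\gamma}$ and $e^{\gamma}$ times its odds in $Y$. Our main theorem, Theorem~\ref{thm:main}, states that for $0<\eps,\gamma\le1/2$,
\begin{equation}\label{eq:main}
 \Pr[Q\subseteq\Cl_\Gamma(Y^-)]-\eps
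 \ \le\ \Pr[Q\subseteq\Cl_\Gamma(Y)]
 \ \le\ \Pr[Q\subseteq\Cl_\Gamma(Y^+)]+\eps
\end{equation}
whenever $k\ge K\gamma^{-4}\log^{11}(L/\eps\gamma)$, where $K$ is an absolute constant. There is no assumption on rank, frequency, expansion, the number of rounds, or the marginals. The same statement holds for monotone circuits of size $L$.

The closest earlier results are those of Bazzi~\cite{Bazzi} and Braverman~\cite{Braverman}, who proved that polylogarithmic independence fools polynomial-size DNFs and constant-depth circuits. They need neither monotonicity nor a shift, but the exponent of the logarithm grows with the depth. Bounded independence has also been studied for particular monotone properties, such as iterated majority, percolation, and properties of random graphs~\cite{BGP,AN}. Combined with independent noise, it fools read-once models~\cite{HLV,FK}. For general monotone circuits, Karakostas, Kinne, and van Melkebeek~\cite{KKM} showed that pseudorandom generators in the usual sense also fool nonmonotone circuits, with somewhat weaker parameters. The shift in \eqref{eq:main} avoids this obstacle. To our knowledge, no comparison with an arbitrarily small shift was known at unbounded depth.

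Our proof follows the outline of Razborov's approximation method~\cite{Razborov}: each gate is replaced by a simpler object at the price of a small error. In the sunflower versions of that method~\cite{Rossman,CKR}, the approximators are narrow DNFs, and a spread distribution is compared with a product distribution that is denser by a factor growing with the logarithm of the circuit size. We need the factor $e^\gamma$, so we use different approximators.

With each gate we associate a set $B$ of rejected inputs. The approximator takes a partly erased input and reports whether very few of its completions lie in $B$. An entropy inequality shows that, after a small part of $B$ is deleted, this fraction is almost never near the cutoff. Errors therefore do not grow with the depth. A switching lemma then shows that the approximator is close to a low-degree polynomial in $L^4$, and fourth moments carry the whole computation over to any $k$-wise independent distribution. The sources of the individual techniques are indicated where they are used.

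The theorem has three consequences for stopping sets and Horn representations. First, if peeling on a polynomial-size Tanner graph succeeds with high probability under independent erasures of some constant rate, then it does so under polylogarithmically independent erasures of every smaller constant rate. Second, the erasure threshold of a given hypergraph can be approximated within any constant factor greater than one in deterministic quasipolynomial time.

The third consequence is a lower bound. Representations of matroid closure without auxiliary variables have been studied as matroid Horn functions~\cite{BBM2} and as redundant parity-check matrices~\cite{HS,Zhu2}. With auxiliary variables, the question becomes one of monotone circuit size, and exponential-type bounds are known for particular functions of linear algebra~\cite{GKRS}. We obtain a bound in terms of girth alone for every binary matroid whose rank is at most a fixed fraction, less than one half, of its size. Its interest lies in this generality; it does not improve the largest known monotone circuit lower bounds.

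Table~\ref{tab:summary} shows the role of the two hypotheses in the main theorem.

\begin{table}[ht]
\centering
\caption{Independence for a small constant error, for tests on $n$ variables.}
\label{tab:summary}
\small
\begin{tabularx}{\textwidth}{@{}Xll@{}}
\toprule
Tests & Shift & Independence\\
\midrule
Polynomial-size circuits of constant depth
 & none & $\log^{O(1)}n$ suffices~\cite{Braverman}\\
Polynomial-size Horn CNFs or monotone circuits
 & none & $n^{\Omega(1)}$ needed (Proposition~\ref{prop:shift})\\
Polynomial-size Horn CNFs or monotone circuits
 & any fixed $\gamma>0$ & $O(\log^{11}n)$ suffices (Theorem~\ref{thm:main})\\
All monotone functions
 & $\gamma=1/2$ & $\Omega(n)$ needed (Proposition~\ref{prop:size})\\
\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:prelim} fixes notation and states the analytic tools. Section~\ref{sec:main} constructs the approximators and proves the main theorem. Section~\ref{sec:consequences} derives the consequences, Section~\ref{sec:limits} shows that both hypotheses are needed, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:heat} verifies a known smoothing estimate in the form used here.

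\section{Preliminaries}\label{sec:prelim}

We first relate forward chaining to monotone circuits. We then define bounded independence and the shift, and collect three analytic facts. Throughout, $\log$ has base two.

\subsection{Horn formulas and monotone circuits}

A \emph{definite Horn CNF} $\Gamma$ on $U$ is a set of implications $A\to b$ with $A\subseteq U$ and $b\in U\setminus A$. Its length is $\|\Gamma\|=|U|+|\Gamma|+\sum_{A\to b}(|A|+1)$. The closure $\Cl_\Gamma(Y)$ is the least superset of $Y$ that satisfies all implications. For a hypergraph on $U$, we write $\Cl_{\cH}$ for the closure under $\Phi_{\cH}$ and put $L(\cH)=|U|+|\cH|+\sum_{A\in\cH}|A|$. Note that $\|\Phi_{\cH}\|=O(L(\cH)^2)$.

A \emph{monotone circuit} has input nodes labeled by variables or constants, and $\wedge$- and $\vee$-gates of fan-in two. Its size is its number of nodes. We identify sets with their characteristic vectors.

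\begin{lemma}\label{lem:circuit}
For $V,Q\subseteq U$, the function $Y\mapsto\one[Q\subseteq\Cl_\Gamma(Y)]$ on the subsets of $V$ has a monotone circuit of size $O(\|\Gamma\|^2)$.
\end{lemma}

\begin{proof}
One parallel round of forward chaining takes $O(\|\Gamma\|)$ nodes. The closure is reached after $|U|$ rounds, and we take the conjunction over $Q$.
\end{proof}

Conversely, a monotone circuit is a definite Horn CNF of linear length, with one variable for each node. By the representation theorem of~\cite{Zhu}, every definite $\Gamma$ on $U$ yields a hypergraph $\cH$ of rank at most three and linear length whose closed sets restrict on $U$ to exactly the models of $\Gamma$. Then $\Cl_{\cH}(Y)\cap U=\Cl_\Gamma(Y)$ for $Y\subseteq U$. Hence \eqref{eq:main} is the same problem for rank-three hypergraphs, Horn CNFs, and monotone circuits.

\subsection{Bounded independence and shifted odds}

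A random vector is \emph{$k$-wise independent} if every set of at most $k$ of its coordinates is independent. A function on a finite product space has \emph{degree at most $d$} if it is a sum of functions that each depend on at most $d$ coordinates. A function of degree at most $k$ has the same expectation under all $k$-wise independent distributions with given marginals.

\begin{definition}[Shift]
For $p\in[0,1]$ and real $\gamma$, put
\[
  p^{[\gamma]}=\frac{pe^\gamma}{1-p+pe^\gamma}.
\]
Thus the odds $p/(1-p)$ are multiplied by $e^\gamma$. Given $\gamma>0$ and a random Boolean vector $Y$ with $\Pr[Y_i=1]=p_i$, let $Y^+$ and $Y^-$ have independent coordinates with means $p_i^{[\gamma]}$ and $p_i^{[-\gamma]}$, respectively.
\end{definition}

The shift changes $p$ by at most $|\gamma|/4$. It also changes each of $p$ and $1-p$ by a factor of at most $e^{|\gamma|}$.

\subsection{Analytic tools}\label{sec:tools}

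Suppose that a finite space carries a reference law and a second law $\nu$. For a random variable $R$, let $\D(R)$ be the relative entropy, in nats, of its law under $\nu$ with respect to its reference law. Put $\D(R\mid R')=\D(R,R')-\D(R')$. This is the $\nu$-average of the relative entropies of the conditional laws.

Contraction of relative entropy tensorizes~\cite{AG}. Let $R=(R_1,\dots,R_n)$ have a product reference law, and obtain $R'$ by sending the coordinates through independent channels. Suppose that each channel multiplies the relative entropy of every input law by at most $\beta$. The chain rule and convexity then give
\begin{equation}\label{eq:tensor}
 \D(R')=\sum_i\D(R'_i\mid R'_{<i})
 \le\sum_i\D(R'_i\mid R_{<i})
 \le\beta\sum_i\D(R_i\mid R_{<i})=\beta\,\D(R).
\end{equation}

We identify a real function on $\{-1,1\}^n$ with its multilinear expansion $f(w)=\sum_S\widehat f(S)\prod_{i\in S}w_i$. Under the uniform measure, the hypercontractive inequalities~\cite[Chapter~9]{OD} state that for $q\ge2$ and $t\ge1$,
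\begin{equation}\label{eq:hyper}
 \|f\|_q^2\le\sum_S(q-1)^{|S|}\widehat f(S)^2,
 \qquad
 \sum_St^{-|S|}\widehat f(S)^2\le\|f\|_{1+1/t}^2.
\end{equation}

Finally, on a finite product probability space, let $\Heat_sG(x)$ be the expectation of $G$ after each coordinate of $x$ is independently resampled with probability $1-e^{-s}$. These operators satisfy $\Heat_s\Heat_{s'}=\Heat_{s+s'}$. The next lemma is a dual form of the tail-space estimate of Mendel and Naor~\cite{MN}. Appendix~\ref{app:heat} contains a proof.

\begin{lemma}\label{lem:heat}
For every real function $G$, every $0<s\le1$, and every integer $d\ge0$, there is a real function $f$ of degree at most $d$ with
$\|\Heat_sG-f\|_4\le e^{-ds^2/(4\pi)}\|G\|_4$.
\end{lemma}

\section{A low-degree representation of monotone circuits}\label{sec:main}

This section proves the main theorem. Most of the work is done in one fixed probability space, to which arbitrary marginals are reduced at the end.

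Fix $0<\alpha\le1/2$. Let $W$ be uniform on $\{-1,1\}^n$, and obtain $X\in\{-1,0,1\}^n$ by replacing each coordinate of $W$ by $0$ independently with probability $\alpha$. Let $\lambda$ be the law of one coordinate of $X$. For $B\subseteq\{-1,1\}^n$ and $A\subseteq\{-1,0,1\}^n$, define
\[
 h_B(x)=\Pr[W\in B\mid X=x],
 \qquad
 h_A^*(w)=\Pr[X\in A\mid W=w].
\]
Thus $h_B$ is the multilinear expansion of the indicator of $B$. We also fix an integer $j\ge3$ and put
\[
 c=\alpha/16,\qquad \xi=2^{-8j},\qquad \tau=\xi^{4/c}.
\]

\begin{definition}[Separated set]
The \emph{approximator} of $B$ is $F_B(x)=\one[h_B(x)\le\tau]$. The set $B$ is \emph{separated} if
$\Pr[\xi\tau\le h_B(X)\le\tau]\le\xi$.
\end{definition}

\subsection{Sparse rectangles and pruning}

We show that every set becomes separated after a small deletion. The following inequality is trivial with exponent $1$, and the gain in the exponent is what we need. It is in the spirit of the removal lemma of Friedgut and Regev~\cite{FR}. The use of an auxiliary variable that makes two inputs conditionally independent comes from information complexity~\cite{BJKS}.

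\begin{lemma}\label{lem:rectangle}
Let $0<\theta\le1$. If $h_B\le\theta$ on $A$ and $h_A^*\le\theta$ on $B$, then
\[
 \Pr[X\in A,\ W\in B]\le\theta^{1+c}.
\]
\end{lemma}

\begin{proof}
We may assume that the probability is positive, and we write it as $e^{-\Lambda}$. Using independent fair coins, let each $Z_i$ be either $W_i$ or $X_i$. Take the law of $(X,W,Z)$ as the reference law, and let $\nu$ be this law conditioned on $X\in A$ and $W\in B$. The conditioning does not change the law of $Z$ given $(X,W)$. We have $\D(X,W,Z)=\D(X,W)=\Lambda$ and
\begin{equation}\label{eq:degrees}
 \D(W\mid X)=\E_\nu\ln\frac1{h_B(X)}\ge\ln\frac1\theta,
 \qquad
 \D(X\mid W)=\E_\nu\ln\frac1{h_A^*(W)}\ge\ln\frac1\theta.
\end{equation}

If $Z_i=0$, then $X_i=0$. If $Z_i\ne0$, then $W_i=Z_i$. Since the triples $(X_i,W_i,Z_i)$ are independent, $X$ and $W$ are conditionally independent given $Z$. Conditioning on the product event preserves this property. Consequently,
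\begin{equation}\label{eq:markov}
\begin{aligned}
 \Lambda&=\D(X,Z)+\D(W,Z)-\D(Z)\\
 &\le\D(X)+\D(Z\mid X)+\D(W)+\D(Z\mid W).
\end{aligned}
\end{equation}

Given $X=x$, the vector $Z$ reveals each $W_i$ with $x_i=0$ with probability $1/2$, and its other coordinates are constant. Such a channel halves relative entropy, so \eqref{eq:tensor} gives
\begin{equation}\label{eq:forward}
 \D(Z\mid X)\le\tfrac12\D(W\mid X).
\end{equation}

Given $W=w$, the variable $X_i$ takes the values $w_i$ and $0$, and the reference probability of $0$ is $\alpha$. If $X_i=0$ has probability $u$, then $Z_i=0$ has probability $u/2$. By Taylor's formula at $u=\alpha$, the input and output relative entropies are
\[
 \int\frac{|u-y|}{y(1-y)}\,dy
 \qquad\text{and}\qquad
 \int\frac{|u-y|}{y(2-y)}\,dy,
\]
both over the interval with endpoints $u$ and $\alpha$. The ratio of the second integrand to the first is $(1-y)/(2-y)\le1/2-y/4$. At least half of the first integral comes from $y\ge\alpha/2$. This is clear for $u\ge\alpha$. For $u<\alpha$, it holds because the integrand $(1-u/y)/(1-y)$ is nondecreasing on $[u,\alpha]$. The channel therefore multiplies relative entropy by at most $1/2-\alpha/16$, and \eqref{eq:tensor} gives
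\begin{equation}\label{eq:backward}
 \D(Z\mid W)\le(\tfrac12-c)\D(X\mid W).
\end{equation}

Substitute \eqref{eq:forward} and \eqref{eq:backward} in \eqref{eq:markov}, together with $\D(X)=\Lambda-\D(W\mid X)$ and $\D(W)=\Lambda-\D(X\mid W)$. The result is
\[
 \Lambda\ge\tfrac12\D(W\mid X)+(\tfrac12+c)\D(X\mid W).
\]
By \eqref{eq:degrees}, $\Lambda\ge(1+c)\ln(1/\theta)$.
\end{proof}

\begin{lemma}\label{lem:prune}
Every $B_0\subseteq\{-1,1\}^n$ has a separated subset $B$ with $\Pr[W\in B_0\setminus B]\le\xi$.
\end{lemma}

\begin{proof}
Put $\theta=\tau/\xi$ and start with $B=B_0$. At each step, let $A=\{x:h_B(x)\le\tau\}$ for the current $B$. If some $w\in B$ has $h_A^*(w)>\theta$, delete it and repeat.

The potential $\E\min\{h_B(X),\tau\}$ lies in $[0,\tau]$. Deleting $w$ lowers it by at least $\Pr[X\in A,W=w]>\theta\Pr[W=w]$. The deleted points therefore have total probability at most $\tau/\theta=\xi$.

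At termination, $h_B\le\tau\le\theta$ on $A$ and $h_A^*\le\theta$ on $B$. By Lemma~\ref{lem:rectangle} and $\tau^c=\xi^4$,
\[
 \E\bigl[h_B(X)\one[X\in A]\bigr]\le\theta^{1+c}=\tau\xi^{3-c}\le\tau\xi^2.
\]
Markov's inequality shows that $B$ is separated.
\end{proof}

\subsection{Approximating separated sets by polynomials}

We next show that the approximator of a separated set is close to a low-degree function. As for constant-depth circuits~\cite{Hastad,LMN}, we first apply a random restriction. Here no small formula for $F_B$ is available, so the queries of the decision tree are chosen from Fourier coefficients.

Put
\[
 q=8j,\qquad t=\ln\frac1{\xi\tau},\qquad
 \delta=\frac{\alpha}{2^{18}qt}.
\]
Then $t=\Theta(j/\alpha)$ and $\delta=\Theta(\alpha^2/j^2)$. Let $T\subseteq[n]$ contain each index independently with probability $\delta$, independently of $X$. Let $\bar X$ be $X$ with the coordinates in $T$ replaced by $0$. Given $(\bar X,T)$, the coordinates of $X_T$ are independent with law $\lambda$.

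\begin{lemma}\label{lem:switch}
Let $B$ be separated. To every value of $(\bar X,T)$ one can assign a $\{0,1\}$-valued decision tree $\Psi$ of depth less than $j$, on the ternary variables indexed by $T$, so that
\[
 \Pr[\Psi(X_T)\ne F_B(X)]\le4\xi.
\]
\end{lemma}

\begin{proof}
Condition on $\bar X$, and let $I$ be its set of zero coord`inates. Then $T\subseteq I$, and the elements of $I$ lie in $T$ independently with probability
\[
 \delta'=\frac{\delta}{\delta+\alpha(1-\delta)}\le\frac\delta\alpha.
\]
For an assignment $\rho$ of values in $\{-1,0,1\}$ to a subset $\dom\rho$ of $I$, define $b_\rho$ by substituting $\bar X$ outside $I$, and $\rho$ on $\dom\rho$, in the multilinear function $h_B$. This is a $[0,1]$-valued function of the signs indexed by $I\setminus\dom\rho$. Let $m_\rho$ be its mean.

For nonempty $S\subseteq I\setminus\dom\rho$, define a weight $\omega_\rho(S)$ as follows. If $m_\rho<\xi\tau$, it is zero. Otherwise, put $r_\rho=b_\rho/m_\rho$ and
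\[
 \omega_\rho(S)=16\,q^{|S|}\,\widehat r_\rho(S)^2.
\]
These weights do not depend on $T$. In the second case, $\E r_\rho=1$ and $0\le r_\rho\le e^t$, so $\E r_\rho^{1+1/t}\le e$. By \eqref{eq:hyper}, $\sum_St^{-|S|}\widehat r_\rho(S)^2\le e^2$. Since $3\cdot2^8\delta'qt\le3\cdot2^{-10}$, in both cases we have
\begin{equation}\label{eq:weights}
 \sum_{S\ne\varnothing}(3\cdot2^8\delta')^{|S|}\omega_\rho(S)
 \le16\cdot3\cdot2^{-10}e^2<\tfrac12.
\end{equation}

Given $T$, grow a random tree from the empty assignment. A node $\rho$ is a leaf if
\begin{equation}\label{eq:leaf}
 \sum_{\varnothing\ne S\subseteq T\setminus\dom\rho}\omega_\rho(S)\le1.
\end{equation}
Otherwise, choose one of these sets $S$ with probability proportional to $\omega_\rho(S)$ and query all its coordinates, creating $3^{|S|}$ children. The probability of choosing $S$ is at most $\omega_\rho(S)$.

A possible node after $i$ steps is specified by disjoint sets $S_1,\dots,S_i$ and values on them. Let $\rho_0,\dots,\rho_i$ be the successive assignments. Over the choice of $T$ and of the tree, this node occurs with probability at most
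\[
 \prod_{l=1}^{i}(\delta')^{|S_l|}\omega_{\rho_{l-1}}(S_l).
\]
Sum over the steps from last to first, using \eqref{eq:weights} each time. This gives
\[
 \E\sum_{\text{nodes }\rho}2^{8|\dom\rho|}\le\sum_{i\ge0}2^{-i}=2.
\]
Hence the probability that some path reads at least $j$ coordinates is at most $2\cdot2^{-8j}=2\xi$.

Label a leaf $\rho$ with $1$ if $m_\rho\le\tau/2$, and with $0$ otherwise. Condition further on $T$, the tree, and the leaf $\rho$ reached by $X_T$. The unread coordinates in $T$ are independent and have mean zero, so $h_B(X)$ has conditional mean $m_\rho$.

If $m_\rho<\xi\tau$, the label is $1$. By Markov's inequality, it is wrong with probability at most $\xi$.

If $m_\rho\ge\xi\tau$, then
\[
 \frac{h_B(X)}{m_\rho}-1
 =\sum_{\varnothing\ne S\subseteq T\setminus\dom\rho}
   \widehat r_\rho(S)\prod_{i\in S}X_i.
\]
Since $X_i=\E[W_i\mid X_i]$, Jensen's inequality bounds the $L^q$ norm of this sum by that of the same sum in uniform signs. By \eqref{eq:hyper} and \eqref{eq:leaf}, the latter is at most $1/4$. Thus $m_\rho/2\le h_B(X)\le3m_\rho/2$, except with probability $2^{-q}=\xi$. When these inequalities hold, the label can be wrong only if $\tau/4<h_B(X)\le\tau$. As $B$ is separated, this last event has unconditional probability at most $\xi$.

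The tree therefore errs with probability at most $2\xi$. Replacing it by a constant whenever it is too deep adds at most $2\xi$. Finally, for each $(\bar X,T)$, fix an outcome of the random choices with least conditional error.
\end{proof}

\begin{lemma}\label{lem:degree}
There is an integer $d=O(j^7/\alpha^4)$ such that, for every separated $B$, some function $f$ of degree at most $d$ satisfies
$\|F_B-f\|_4\le3\cdot2^{-j}$ under $\lambda^n$.
\end{lemma}

\begin{proof}
Color the elements of $T$ independently and uniformly with $j$ colors. Let $\widetilde X$ be an independent copy of $X$. For $J\subseteq[j]$, obtain $X^J$ from $X$ by copying from $\widetilde X$ the coordinates in $T$ whose colors lie in $J$. The triple $(\bar X,T,X^J)$ has the same law as $(\bar X,T,X)$.

The tree $\Psi$ of Lemma~\ref{lem:switch} is a sum of functions of fewer than $j$ coordinates. Each of these functions misses some color, so $\sum_J(-1)^{|J|}\Psi(X^J_T)=0$. Hence
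\[
 \Bigl\|\sum_{J\subseteq[j]}(-1)^{|J|}F_B(X^J)\Bigr\|_4
 \le2^j(4\xi)^{1/4}\le2\cdot2^{-j}.
\]
For $|J|=a$, we have $\E[F_B(X^J)\mid X]=\Heat_{s_a}F_B(X)$, where $1-e^{-s_a}=a\delta/j$. In particular, $s_0=0$, and $s_a\ge s:=\delta/j$ for $a\ge1$. Conditional expectation contracts $L^4$, so
\[
 \|F_B-\Heat_sG\|_4\le2\cdot2^{-j},
 \qquad\text{where}\quad
 G=\sum_{a=1}^j(-1)^{a+1}\binom ja\Heat_{s_a-s}F_B.
\]
Since $|G|\le2^j$, Lemma~\ref{lem:heat} with $d=\lceil18j/s^2\rceil$ approximates $\Heat_sG$ within $2^{-j}$. Finally, $s=\Theta(\alpha^2/j^3)$.
\end{proof}

Approximation in $L^4$ is strong enough to define Boolean values on any distribution of bounded independence, and to preserve the relations among them.

\begin{lemma}\label{lem:round}
Let $F_1,\dots,F_r$ be $\{0,1\}$-valued, and let $f_1,\dots,f_r$ have degree at most $d$, with $\|F_i-f_i\|_4\le\eta\le1/2$ under $\lambda^n$. Let $X'$ be $4d$-wise independent with marginals $\lambda$, and put $F_i'=\one[f_i(X')\ge1/2]$. For any prescribed values of at most three of the functions, the probabilities that the $F_i(X)$ and the $F_i'$ take these values differ by at most $14\sqrt{2\eta}$.
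\end{lemma}

\begin{proof}
Put $\eta'=\sqrt{2\eta}$, so that $\eta\le\eta'\le1$. Since $|f_i(1-f_i)|\le|f_i-F_i|+|f_i-F_i|^2$, we have $\|f_i(1-f_i)\|_2\le2\eta$. The function $f_i^2(1-f_i)^2$ has degree at most $4d$, so the same bound holds under $X'$. The value $F_i'$ is the nearer of $0$ and $1$ to $f_i(X')$. Hence $|f_i(X')-F_i'|^2\le|f_i(X')(1-f_i(X'))|$, and therefore
\[
 \|f_i(X')-F_i'\|_4\le\eta'.
\]

The indicator of the prescribed values is a product of at most three factors of the form $F_i$ or $1-F_i$. By H\"older's inequality, replacing every $F_i$ by $f_i$ changes its expectation by at most $(1+\eta')^3-1\le7\eta'$. The same holds for the $F_i'$ under $X'$. The product of the polynomial factors has the same expectation under $X$ and $X'$.
\end{proof}

\subsection{The comparison theorem}

We now assemble the approximators along a circuit. A monotone circuit $g$ is evaluated at $x\in\{-1,0,1\}^n$ by giving its $i$th variable the value $\one[x_i=1]$.

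\begin{proposition}\label{prop:core}
There is an absolute constant $K_0$ with the following property. Let $g$ be a monotone circuit of size $N$, and let $0<\eps\le1/2$. If $X'$ is $k$-wise independent with marginals $\lambda$ and $k\ge K_0\alpha^{-4}\log^7(N/\eps)$, then
\[
 \Pr[g(X')=1]\le\Pr[g(W)=1]+\eps.
\]
\end{proposition}

\begin{proof}
Take $j=\lceil2\log(N/\eps)\rceil+14$, and choose $K_0$ so that $k\ge4d$ for the degree $d$ of Lemma~\ref{lem:degree}.

We assign a separated set $B_v$ to every node $v$, in topological order, and write $F_v=F_{B_v}$. For an input node, let $B_v$ be the set of sign vectors on which it is false. Then $h_{B_v}$ takes values in $\{0,1/2,1\}$. Thus $B_v$ is separated, and $F_v$ is exactly the input function. For a gate $v$ with predecessors $u$ and $u'$, obtain $B_v$ by applying Lemma~\ref{lem:prune} to
\[
 B_u\cup B_{u'}\quad\text{if $v=u\wedge u'$},
 \qquad
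 B_u\cap B_{u'}\quad\text{if $v=u\vee u'$}.
\]

By induction, a sign vector on which $v$ is false lies in $B_v$, unless it was deleted at some gate. Let $z$ be the output node. Since $\Pr[F_z(X)=1,W\in B_z]\le\tau$, we obtain
\begin{equation}\label{eq:output}
 \Pr[F_z(X)=1]\le\Pr[g(W)=1]+N\xi+\tau.
\end{equation}

At an $\vee$-gate, $F_v\ge\max\{F_u,F_{u'}\}$ everywhere. At an $\wedge$-gate, suppose that $F_u(X)=F_{u'}(X)=1$. Outside an event of probability $2\xi$, separation gives $h_{B_u}(X),h_{B_{u'}}(X)<\xi\tau$. Then $h_{B_v}(X)<2\xi\tau\le\tau$, so $F_v(X)=1$.

For every gate, take the polynomial $f_v$ from Lemma~\ref{lem:degree}. For an input node, take $f_v=F_v$. Apply Lemma~\ref{lem:round} with $\eta=3\cdot2^{-j}$, and put $\eta'=\sqrt{2\eta}$. At each gate, the inequality
\[
 F_v'\ge F_u'\wedge F_{u'}'
 \qquad\text{or, respectively,}\qquad
 F_v'\ge F_u'\vee F_{u'}'
\]
fails with probability at most $2\xi+28\eta'$. At input nodes, $F_v'$ is the true input value on $X'$. If all these inequalities hold, monotonicity gives $F_z'\ge g(X')$. By \eqref{eq:output} and Lemma~\ref{lem:round},
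\[
 \Pr[g(X')=1]-\Pr[g(W)=1]
 \le N\xi+\tau+14\eta'+N(2\xi+28\eta')
 \le46N\eta'.
\]
Our choice of $j$ gives $\eta'\le\sqrt6\,\eps/(128N)$, so this is less than $\eps$.
\end{proof}

It remains to simulate arbitrary marginals by small monotone circuits in fair bits. This gives the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that the following statements hold for all $0<\eps,\gamma\le1/2$.
\begin{enumerate}
\item Let $g$ be a monotone circuit of size $N$, and let $Y$ be a $k$-wise independent Boolean vector with arbitrary marginals. If $k\ge K\gamma^{-4}\log^{11}(N/\eps\gamma)$, then
\[
 \Pr[g(Y^-)=1]-\eps\le\Pr[g(Y)=1]\le\Pr[g(Y^+)=1]+\eps.
\]
\item Let $\Gamma$ be a definite Horn CNF of length $L$ on $U$, let $V,Q\subseteq U$, and let $Y\subseteq V$ be $k$-wise independent with arbitrary marginals. If $k\ge K\gamma^{-4}\log^{11}(L/\eps\gamma)$, then \eqref{eq:main} holds.
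\end{enumerate}
\end{theorem}

\begin{proof}
The second statement follows from the first and Lemma~\ref{lem:circuit}, after enlarging $K$. In the first, the lower bound is the upper bound for $\one-Y$ and the dual circuit $y\mapsto1-g(\one-y)$. We therefore prove only the upper bound.

Let $p_i=\Pr[Y_i=1]$ and $\zeta=\eps/(6N)$. Replace each input with $p_i<\zeta$ by the constant $0$, and each input with $p_i>1-\zeta$ by the constant $1$. This changes $\Pr[g(Y)=1]$ by at most $N\zeta$ and $\Pr[g(Y^+)=1]$ by at most $2N\zeta$. It now suffices to prove the bound with error $\eps/2$ when all $p_i\in[\zeta,1-\zeta]$.

For $0\le s\le\gamma$, the derivative of $s\mapsto p_i^{[s]}$ is
\[
 p_i^{[s]}(1-p_i^{[s]})\ge p_i(1-p_i)e^{-s}\ge\zeta/4.
\]
Put $m=\lceil\log(8/\gamma\zeta)\rceil$. The interval $[p_i^{[\gamma/2]},p_i^{[\gamma]}]$ then contains a multiple $a_i$ of $2^{-m}$. Comparing an $m$-bit binary number with a constant gives a monotone circuit $\varphi_i$ of size $O(m)$ that accepts exactly a fraction $a_i$ of its inputs.

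Set $\alpha=\gamma/(6m)$. Under $\lambda^m$, each input bit of $\varphi_i$ is true with probability $(1-\alpha)/2$. Every bit pattern thus has between $(1-\alpha)^m$ and $(1+\alpha)^m$ times its uniform probability. The odds that $\varphi_i$ accepts are therefore at least
\[
 \frac{a_i}{1-a_i}\Bigl(\frac{1-\alpha}{1+\alpha}\Bigr)^m
 \ge\frac{a_i}{1-a_i}e^{-3\alpha m}
 \ge\frac{p_i}{1-p_i}.
\]
Hence $Y_i$ can be coupled with a block $X'^{(i)}$ of law $\lambda^m$ so that $Y_i\le\varphi_i(X'^{(i)})$.

Given $Y$, sample the blocks independently according to these couplings. Any $k$ blocks are independent, so their concatenation $X'$ is $k$-wise independent with marginals $\lambda$. Let $g'$ be $g$ with its $i$th variable replaced by $\varphi_i$ on the $i$th block. Its size is $O(Nm)$. By Proposition~\ref{prop:core} and $a_i\le p_i^{[\gamma]}$,
\[
 \Pr[g(Y)=1]\le\Pr[g'(X')=1]
 \le\Pr[g'(W)=1]+\eps/2
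 \le\Pr[g(Y^+)=1]+\eps/2.
\]
The independence used is $O\bigl((m/\gamma)^4\log^7(Nm/\eps)\bigr)$, and $m=O(\log(N/\eps\gamma))$.
\end{proof}

\section{Consequences for stopping sets and matroids}\label{sec:consequences}

We apply Theorem~\ref{thm:main} in both directions. For a small formula it transfers probabilities between distributions. For a function that distinguishes the distributions, it rules out small formulas.

\subsection{Erasure thresholds}

Let $\cH$ be a hypergraph on $U$, and let $V\subseteq U$ be a nonempty set of transmitted elements. The elements of $U\setminus V$ are auxiliary and initially unknown. Peeling \emph{fails} on $E\subseteq V$ if $V\nsubseteq\Cl_{\cH}(V\setminus E)$. When $U=V$, this says that $E$ contains a minimal nonempty stopping set, or that $V\setminus E$ lies in a coatom. Let $\fail(p)$ be the failure probability when elements are erased independently with probability $p$. Write $L=L(\cH)$.

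\begin{corollary}\label{cor:peeling}
There is an absolute constant $K_1$ such that, if $0<\eps,\gamma\le1/2$ and $E$ is $k$-wise independent with all marginals $p$ and $k\ge K_1\gamma^{-4}\log^{11}(L/\eps\gamma)$, then
\[
 \fail(p^{[-\gamma]})-\eps
 \le\Pr[\text{peeling fails on }E]
 \le\fail(p^{[\gamma]})+\eps.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\Phi_{\cH}$ with $Y=V\setminus E$ and $Q=V$.
\end{proof}

In particular, consider any sequence of Tanner graphs of size $n^{O(1)}$ on which peeling has vanishing failure probability at erasure rate $p_0$. For fixed $p<p_0$, the failure probability also vanishes for all $k$-wise independent erasures of rate $p$, for some $k=O(\log^{11}n)$.

Suppose now that peeling fails on $E=V$. Then $\fail$ increases strictly from $0$ to $1$. The \emph{threshold} of $\cH$ is the number $p_*$ with $\fail(p_*)=1/2$.

\begin{corollary}\label{cor:algorithm}
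Let $0<\eps,\gamma\le1/2$. Given $\cH$, $V$, and $p$, a deterministic algorithm computes a number $a$ with
\[
 \fail(p^{[-\gamma]})-\eps\le a\le\fail(p^{[\gamma]})+\eps
\]
in time $\exp\bigl((\log(L/\eps)/\gamma)^{O(1)}\bigr)$. The threshold, when it is defined, can be approximated deterministically within a factor $e^{3\gamma}$ in time $\exp\bigl((\log(L/\gamma)/\gamma)^{O(1)}\bigr)$.
\end{corollary}

\begin{proof}
Let $m=\lceil\log(4L/\eps)\rceil$, and round $p$ down to a multiple of $2^{-m}$. This changes $p^{[\pm\gamma]}$ by at most $2\cdot2^{-m}$, and hence changes the two failure probabilities by at most $\eps/2$.

Identify $V$ with a subset of the field of order $2^m$. The values on $V$ of a random polynomial of degree less than $k$ are $k$-wise independent and uniform. Erase the elements whose values fall in a fixed set of $p2^m$ field elements. Run peeling for all $2^{mk}$ polynomials and output the fraction of failures. Corollary~\ref{cor:peeling}, with error $\eps/2$, proves the first claim.

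For the second, the Margulis--Russo formula and the Poincar\'e inequality~\cite[Chapter~8]{OD} give
\[
 p(1-p)\fail'(p)\ge\fail(p)(1-\fail(p)).
\]
Thus the log-odds of $\fail(p)$ grow at least as fast as those of $p$. Run the algorithm with $\eps=\gamma/8$. If $p\le p_*^{[-2\gamma]}$, then $a\le1/(1+e^\gamma)+\eps<1/2$. Symmetrically, $p\ge p_*^{[2\gamma]}$ implies $a>1/2$.

The union bound gives $p_*,1-p_*\ge1/(2|V|)$. Scan an increasing grid whose log-odds cover the interval $[-\ln(2|V|)-2\gamma,\ln(2|V|)+2\gamma]$ in steps of at most $\gamma$. The first point with $a\ge1/2$ has log-odds within $3\gamma$ of those of $p_*$, and so lies within a factor $e^{3\gamma}$ of $p_*$.
\end{proof}

\subsection{Horn representations of binary matroids}

Let $M$ be a matroid on $V$. A \emph{Horn representation of $M$ with auxiliary variables} is a definite Horn CNF $\Gamma$ on a superset of $V$ such that
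\[
 \Cl_\Gamma(Y)\cap V=\Cl_M(Y)\qquad\text{for all }Y\subseteq V.
\]
The auxiliary variables need not correspond to vectors, or to any functions of a codeword. The \emph{girth} of $M$ is the least size of a circuit. For the column matroid of a generator matrix of a code, it is the dual distance of the code.

\begin{lemma}\label{lem:matroid}
Let $M$ be a binary matroid with $n$ elements, rank at most $Rn$, and girth $\ell\ge3$, and let $R<p\le1$. There is an element $v$ with the following properties.
\begin{enumerate}
\item An independent random subset of $V\setminus\{v\}$ of density $p$ spans $v$ with probability at least $1-R/p$.
\item Some $(\ell-2)$-wise independent subset of $V\setminus\{v\}$ with marginals $1/2$ never spans $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y\subseteq V$ contain each element independently with probability $p$. The elements $v\in Y$ that are not spanned by $Y\setminus\{v\}$ are linearly independent. Therefore
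\[
 \sum_{v\in V}p\,\Pr[v\notin\Cl_M(Y\setminus\{v\})]\le Rn,
\]
and averaging gives an element $v$ with the first property.

Represent the elements by binary vectors, and choose a uniformly random linear form that takes the value $1$ on $v$. The elements on which it vanishes do not span $v$. Any $\ell-2$ other elements are linearly independent together with $v$, so the values of the form on them are independent and uniform.
\end{proof}

\begin{theorem}\label{thm:matroid}
Fix $0<R<1/2$. Let $M$ be a binary matroid with $n\ge1$ elements, rank at most $Rn$, and girth $\ell$. Every Horn representation of $M$ with auxiliary variables has length $2^{\Omega(\ell^{1/11})}$, where the implied constant depends only on $R$.
\end{theorem}

\begin{proof}
We may assume that $\ell\ge3$. Choose $0<\gamma\le1/2$ so that $p=(1/2)^{[-\gamma]}>R$, and put $\eps=(1-R/p)/2$. Take $v$ from Lemma~\ref{lem:matroid}, and let $Y$ be the random set in its second part. For a representation $\Gamma$ of length $L$,
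\[
 \Pr[v\in\Cl_\Gamma(Y)]=0,
 \qquad
 \Pr[v\in\Cl_\Gamma(Y^-)]\ge2\eps.
\]
Thus \eqref{eq:main} fails for $Q=\{v\}$. By Theorem~\ref{thm:main}, $\ell-2<K\gamma^{-4}\log^{11}(L/\eps\gamma)$.
\end{proof}

For example, the generator matroid of a Reed--Muller code whose rate tends to a constant in $(0,1/2)$ has girth $n^{1/2-o(1)}$. Its closure is computable by Gaussian elimination, but every Horn representation has length at least $\exp(n^{1/22-o(1)})$.

\section{Necessity of the shift and the size bound}\label{sec:limits}

We first show that the required independence must grow as the shift decreases. The construction uses parity to bias iterated majority, as in~\cite{BGP}.

\begin{proposition}\label{prop:shift}
For odd $m\ge3$, there are a monotone circuit $g$ of size $m^{O(1)}$ on $m^3$ variables and an $(m-1)$-wise independent vector $Y$ of fair bits such that, for $\gamma=1/m$,
\[
 \Pr[g(Y)=1]=1-e^{-\Omega(m)},
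 \qquad
 \Pr[g(Y^+)=1]=e^{-\Omega(m)}.
\]
\end{proposition}

\begin{proof}
Put $a=2^{-(m-1)}\binom{m-1}{(m-1)/2}=\Theta(m^{-1/2})$. Divide the variables into $m^2$ blocks of size $m$. Let $g$ accept when at least a fraction $1/2+3a/8$ of the blocks have a majority of ones. Threshold functions have monotone circuits of polynomial size.

Under independent bits of density $p$, the probability of a majority of ones in a block has derivative at most $ma$ with respect to $p$. Since $(1/2)^{[\gamma]}\le1/2+1/(4m)$, this probability is at most $1/2+a/4$ under $Y^+$.

The top Fourier coefficient of the $\pm1$-valued majority function on $m$ bits is $\pm a$. Conditioning a uniform block on the appropriate parity therefore raises the probability to $1/2+a/2$. Let $Y$ consist of independent blocks conditioned in this way. It is $(m-1)$-wise independent, and both estimates follow from Hoeffding's inequality.
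\end{proof}

The bound on circuit size is also essential.

\begin{proposition}\label{prop:size}
For all sufficiently large $n$, there are a monotone function $g$ on $n-1$ variables and an $\Omega(n)$-wise independent vector $Y$ of fair bits such that $\Pr[g(Y)=1]=0$, while $\Pr[g(Y^-)=1]>1/10$ for $\gamma=1/2$.
\end{proposition}

\begin{proof}
By the Gilbert--Varshamov bound, there is a binary matroid with $n$ elements, rank at most $n/3$, and girth $\Omega(n)$. Apply Lemma~\ref{lem:matroid} with $p=(1/2)^{[-1/2]}>3/8$, and let $g$ test whether its input spans $v$. Then $1-1/(3p)>1/9$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Peeling on rank-three hypergraphs is as expressive as monotone circuits, and the minimal stopping sets are hard to enumerate. We have shown that, at polynomial size, its failure probability is nevertheless determined by polylogarithmic independence, up to a small constant shift of the odds and an inverse-polynomial error. The same comparison holds for every definite Horn CNF and every monotone circuit of polynomial size.

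The exponents in Theorem~\ref{thm:main} have not been optimized, and their true values remain open. An improvement in the exponent of the logarithm would directly strengthen Theorem~\ref{thm:matroid}. It is also open whether the threshold in Corollary~\ref{cor:algorithm} has a deterministic polynomial-time approximation scheme, and whether the matroid bound extends to every fixed $R<1$.

\appendix

\section{Polynomial approximation after smoothing}\label{app:heat}

This appendix proves Lemma~\ref{lem:heat} by the complex-analytic method of Mendel and Naor~\cite{MN}. We may assume that all points have positive probability and that $\|G\|_4=1$.

The functions on a finite product space decompose orthogonally into levels $m=0,\dots,n$, and the levels up to $d$ span the functions of degree at most $d$. The operator $\Heat_s$ multiplies level $m$ by $e^{-ms}$~\cite[Chapter~8]{OD}. Use this formula to define $\Heat_z$ for complex $z$.

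The operator $\Heat_z$ is a contraction on $L^\infty$ for real $z\ge0$, and on $L^2$ for $\operatorname{Re}z\ge0$. Fix $r>0$ and $|\beta|\le\pi/2$, and consider the bounded analytic family $\Heat_{r\exp(i\beta u)}$ on the strip $0\le\operatorname{Re}u\le1$. It is contractive on $L^\infty$ along the left boundary and on $L^2$ along the right boundary. Stein's interpolation theorem~\cite{Stein} makes it contractive on $L^4$ at $u=1/2$. Thus $\Heat_z$ is a contraction on $L^4$ throughout the sector $|\operatorname{Im}z|\le\operatorname{Re}z$.

By duality, the $L^4$ distance from $\Heat_sG$ to the functions of degree at most $d$ equals $\E[\psi\,\Heat_sG]$ for some real $\psi$ that is orthogonal to those functions and has $\|\psi\|_{4/3}\le1$. Put
\[
 H(z)=\E[\psi\,\Heat_zG]=\sum_{m>d}c_me^{-mz}.
\]
Then $|H|\le1$ in the sector. Since $H$ has period $2\pi i$, the same bound holds on the half-plane $\operatorname{Re}z\ge\pi$. As a polynomial in $e^{-z}$, the function $H$ has a zero of order greater than $d$ at the origin. The Schwarz lemma gives $|H(z)|\le e^{-\pi d}$ for $\operatorname{Re}z=2\pi$.

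Now consider $H(z)e^{dz^2/(4\pi)}$ on the triangle with vertices $0$ and $2\pi(1\pm i)$. On the slanted sides, $\operatorname{Re}z^2=0$. On the vertical side, $\operatorname{Re}z^2\le4\pi^2$. The function therefore has modulus at most one on the boundary. The maximum principle at $z=s$ gives $|H(s)|\le e^{-ds^2/(4\pi)}$, as required.\qed

\end{document}
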